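# Low-Rank Matrix Recovery Near the Degrees of Freedom: Optimal Noise Sensitivity of Nonadaptive Designs with Subspace Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix can be recovered from about as many noiseless linear measurements as it has degrees of freedom (DoF), but standard designs become unstable at this count. We determine how much of the instability is unavoidable. Consider real $m\times n$ matrices of rank $r$ whose column space contains a known subspace of dimension $r_1<r$, and let $D$ be their DoF. Over all nonadaptive designs with $K\le mn$ measurements and total energy $P$, the optimal small-noise mean squared error is

$$(1+o(1))\,\frac{\sigma^2}{P}\left(nr_1+\sqrt{\frac{(K-nr_1)(D-nr_1)(mn-D)}{K-D}}\right)^2$$

whenever $(K-D)/(m+n)\to\infty$, at every rank and aspect ratio. The underlying lower bound is nonasymptotic, requires no isometry property, and bounds the minimax risk at every noise level. It extends to approximate row and column priors, where it is sharp under an additional size condition. Closer to the DoF, Gaussian and random orthogonal designs can be suboptimal by an unbounded factor. For $r-r_1\le\frac12\min(m-r_1,n)$ and $K\ge D+300(r-r_1)^2$, we give a quaternion-based design and a polynomial-time decoder whose risk is optimal up to an absolute constant at every noise level. We also obtain a lower bound for low-rank approximation from arbitrary linear sketches.

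## 1 Introduction

In channel estimation, recommendation and streaming computation, a low-rank matrix $M\in\mathbb R^{m\times n}$ is estimated from measurements

$$y=\mathcal A(M)+\sigma\xi,\qquad [\mathcal A(M)]_k=\langle A_k,M\rangle,\qquad \xi\sim\mathcal N(0,I_K).\tag{1}$$

Earlier data often reveal part of the row or column space of $M$, and the operator $\mathcal A$ can be designed with this knowledge.

Anonymous (2026) showed that a known $r_1$-dimensional part of the column space reduces the DoF to $D=nr+(m-r)(r-r_1)$. Their method DORM recovers nondegenerate matrices from exactly $D$ noiseless measurements, and their method PMR handles Gaussian measurements. Their experiments show strong noise amplification at $K=D$, and they leave approximate priors and sharper noise guarantees open. Existing sharp analyses of noisy recovery concern particular random ensembles. Appendix A reviews this work.

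The noisy counterpart of the DoF count must optimize over the design as well as the decoder: *with $K$ measurements of given total energy, how small can the error be?* A Gaussian design pays a factor of about $K/(K-D)$. A structured design could conceivably avoid this factor, for instance by spending most of its energy on a few critical measurements. To our knowledge, no earlier lower bound excludes this, even without a prior.

We make three contributions, all for real matrices and nonadaptive designs.

- **A lower bound for every design.** Every design pays a factor of this kind, with $K-D$ replaced by at most $K-D+m+n$ (Theorem 3.1). The bound covers exact column priors and approximate two-sided priors. A companion bound applies when $M$ is only close to the model (Theorem 3.2).

- **The optimal small-noise error.** A split orthogonal design matches the lower bound, including its constant, when $K-D\gg m+n$ (Corollary 4.1). For exact priors there is no further condition. For approximate priors it suffices, for example, that $m\asymp n$, $r=o(\sqrt n)$ and the angles stay bounded away from $\pi/2$.

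- **Stable recovery just above the DoF.** For exact priors with $r-r_1\le\frac12\min(m-r_1,n)$, a surplus of $300(r-r_1)^2$ measurements suffices to attain the lower bound up to a constant, at every noise level and in polynomial time (Theorem 4.2). This surplus does not depend on $m$ or $n$.

## 2 Noise sensitivity of measurement designs

Throughout, $1\le r<\min(m,n)$ and $N=mn$. Unless stated otherwise, norms are Euclidean or Frobenius norms. We write $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The model set $\mathcal M$ is one of the following.

**Exact prior.** A subspace $\mathcal U_1$ of dimension $0\le r_1<r$ is given, and $\mathcal M$ consists of the rank-$r$ matrices with $\mathcal U_1\subseteq\operatorname{col}(M)$. Put $\mathcal V_1=0$, $s_1=0$ and $a=b=r-r_1$.

**Approximate prior.** We are given an angle $0<\theta<\pi/2$ and subspaces $\mathcal U_1,\mathcal V_1$ of dimensions $r_1,s_1\le r$, with $r_1+s_1<2r$. The set $\mathcal M$ consists of the rank-$r$ matrices for which every nonzero vector of $\mathcal U_1$ makes an angle less than $\theta$ with $\operatorname{col}(M)$, and likewise for $\mathcal V_1$ and $\operatorname{row}(M)$. Put $a=r-r_1$ and $b=r-s_1$.

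In both cases let $m'=m-r_1$ and $n'=n-s_1$. Identify $\mathcal U_1^\perp\otimes\mathcal V_1^\perp$ with $\mathbb R^{m'\times n'}$, and let $\mathcal F$ be its orthogonal complement in $\mathbb R^{m\times n}$. Define

$$F=N-m'n',\qquad D_0=m'n'-(m'-a)(n'-b),\qquad D=F+D_0,\qquad K_0=K-F.$$

The set $\mathcal M$ is a smooth manifold of dimension $D$ and is invariant under positive scaling. For an exact prior, $F=nr_1$ and $D=nr+(m-r)(r-r_1)$. For an approximate prior, $D=r(m+n-r)$.

Write $\mathcal T(\mathcal U,\mathcal V)=(\mathcal U^\perp\otimes\mathcal V^\perp)^\perp$. Under an exact prior, $\mathcal M$ is open in the product of $\mathcal F$ with the rank-$a$ matrices $X\in\mathbb R^{m'\times n'}$. Its tangent space is therefore $T_M=\mathcal F\oplus\mathcal T(\operatorname{col}X,\operatorname{row}X)$. Under an approximate prior, $\mathcal M$ is open among the rank-$r$ matrices, and $T_M=\mathcal T(\operatorname{col}M,\operatorname{row}M)$.

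A *design* is a possibly random linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^K$. It may depend on the prior, is chosen independently of $M$ and $\xi$, and is known to the decoder. Its *energy* is $\mathbb E\|\mathcal A\|^2=\mathbb E\sum_k\|A_k\|^2$. Gaussian entries of variance $1/K$ give energy $N$.

Let $\mathcal A_T$ be the restriction of $\mathcal A$ to a subspace $T$. We define the *noise sensitivity* and its optimal value by

$$S(\mathcal A,T)=\operatorname{tr}\big[(\mathcal A_T^*\mathcal A_T)^{-1}\big],\qquad S^\star(K)=\inf_{\mathbb E\|\mathcal A\|^2\le P}\ \sup_{M\in\mathcal M}\ \mathbb E\,S(\mathcal A,T_M),$$

with $S=\infty$ if $\mathcal A_T$ is not injective. The following standard facts identify $\sigma^2S$ as the small-noise error.

**Proposition 2.1 (Sensitivity and estimation error).**

*(i) For every design, every $\sigma>0$ and every estimator,*

$$\sup_{M\in\mathcal M}\mathbb E\|\widehat M-M\|^2\ge\sigma^2\sup_{M\in\mathcal M}\mathbb E\,S(\mathcal A,T_M).$$

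*(ii) Fix $\mathcal A$ and $M\in\mathcal M$. Suppose that, for some $c>0$,*

$$\|\mathcal A(M'-M)\|\ge c\|M'-M\|\quad\text{for all }M'\in\overline{\mathcal M}.\tag{2}$$

*Then least squares over $\overline{\mathcal M}$ satisfies $\sigma^{-2}\mathbb E_\xi\|\widehat M-M\|^2\to S(\mathcal A,T_M)$ as $\sigma\to0$.*

All proofs are in Appendix B.

## 3 Noise sensitivity under subspace prior information

Let $a_-=\max(a-1,0)$ and $b_-=\max(b-1,0)$. For $K\ge D$, our bounds are expressed through

$$h=(m'-a_-)(n'-b_-)-(m'-a)(n'-b),\qquad \eta=\frac{h(D_0-h)}{D_0K_0},\qquad \Lambda(t)=\frac{K_0D_0(N-D)}{K-D+t}.$$

Note that $1\le h\le\min(D_0,m+n)$ and $0\le\eta\le\min(1/4,h/K_0)$.

### 3.1 Lower bound under measurement noise

We first treat the part of the matrix that the prior does not touch.

**Lemma 3.1.** *Let $K\ge D$, and let $\mathcal H:\mathbb R^{m'\times n'}\to\mathbb R^{K_0}$ be any nonzero linear map. Let $\mathcal U_0,\mathcal V_0$ be independent, uniformly random subspaces of dimensions $a,b$. For every event $\mathcal E$ of probability $1-\delta$ with $\eta+2\delta\le1$,*

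$$\mathbb E\big[\mathbf 1_{\mathcal E}\,S(\mathcal H,\mathcal T(\mathcal U_0,\mathcal V_0))\big]\ge(1-\eta-2\delta)^2\,\frac{\Lambda(h)}{\|\mathcal H\|^2}.$$

The event $\mathcal E$ shows that the bound survives the removal of a small fraction of badly conditioned matrices. Taking $\delta=0$ and accounting for $\mathcal F$ gives the main lower bound.

**Theorem 3.1 (Lower bound for all designs).** *Under either prior, for every $K\ge D$,*

$$S^\star(K)\ge\frac1P\Big(F+(1-\eta)\sqrt{\Lambda(h)}\Big)^2.\tag{3}$$

*Consequently, at every noise level, every design of energy at most $P$ and every estimator have worst-case mean squared error at least $\sigma^2$ times the right side.*

**Remark 3.1.** If the measurement matrices are orthonormal, a leave-one-out argument and Jensen's inequality give a bound of this form. That argument fails for general designs, because the redundant measurement directions may carry almost all the energy. We overcome this by testing the design against $C^{-1/2}$, where $C$ is the expected projector onto the redundant directions.

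### 3.2 Lower bound under model mismatch

In applications, $M$ is usually only close to $\mathcal M$. The same obstruction then appears with noiseless measurements.

**Theorem 3.2 (Amplification of model error).** *Under either prior, let $D\le K\le N/2$ and $\sigma=0$. Suppose that a design and an estimator satisfy*

$$\mathbb E\|\widehat M-M\|^2\le\kappa\,\operatorname{dist}(M,\mathcal M)^2\quad\text{for every }M\in\mathbb R^{m\times n}.$$

*Then*

$$\kappa\ge\Big(1-\frac{2K}{N}\Big)\Big(1+\frac{D_0}{K-D+h}\Big).\tag{4}$$

**Remark 3.2.** Without a prior, this is one-pass low-rank approximation from an arbitrary linear sketch, with no restriction on the rank of the output. Fix $r$ and $s\ge r+2$, and let $n\to\infty$, $m/n\to\infty$ and $K=(s+o(1))m$. Then (4) gives $\kappa\ge1+\frac r{s-r+1}-o(1)$.

Tropp et al. (2017) achieve $\kappa\le(1+\frac{s}{l-s-1})(1+\frac r{s-r-1})$ with $sm+ln$ measurements, for $l>s+1$. If $l\to\infty$ slowly, this tends to $1+\frac r{s-r-1}$. For such tall matrices, no linear sketch can therefore improve on their guarantee by more than the equivalent of two sketch columns.

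## 4 Measurement designs that attain the lower bounds

### 4.1 The split orthogonal design

The *split orthogonal design* (SOD) divides the energy as $P=P_1+P_0$. It measures the $F$ coordinates of $\Pi_{\mathcal F}M$ directly, with gain $\sqrt{P_1/F}$. It measures $\Pi_{\mathcal F^\perp}M$ along $K_0$ uniformly random orthonormal directions, with gain $\sqrt{P_0/K_0}$. If $F=0$, the first block is omitted.

Put $\tau=0$ for an exact prior and $\tau=\sec^4\theta-1$ for an approximate prior, and let

$$\gamma=F\sqrt{\frac{\tau}{D_0(N-D)}}.$$

**Theorem 4.1 (Sensitivity of SOD).** *Let $D+2\le K\le N$. There is a split of the energy, independent of $M$, such that for every $M\in\mathcal M$,*

$$\mathbb E\,S(\mathcal A,T_M)\le\frac1P\Big(F+(1+\gamma)\sqrt{\Lambda(-1)}\Big)^2.\tag{5}$$

*For each $M\in\mathcal M$, condition (2) holds almost surely.*

Since $h\le m+n$ and $\eta\le h/(K-D)$, bounds (3) and (5) give the following.

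**Corollary 4.1 (Optimal noise sensitivity).** *Consider any sequence of problems with $K\le N$ and $(K-D)/(m+n)\to\infty$. For approximate priors, assume also that $\gamma\to0$. Then*

$$S^\star(K)=\frac{1+o(1)}P\left(F+\sqrt{\frac{(K-F)(D-F)(N-D)}{K-D}}\right)^2.$$

**Remark 4.1.** Suppose that $P=N$, $m+n\ll K-D$, $K=o(N)$ and $F^2=o(D_0N)$, with $\theta$ fixed. The formula becomes

$$S^\star(K)=(1+o(1))\,D_0\Big(1+\frac{D_0}{K-D}\Big).$$

In this regime, reaching sensitivity $(1+\varepsilon)D_0$ costs about $D_0/\varepsilon$ measurements beyond the DoF. An exact prior lowers both $D$ and $D_0$. An approximate prior lowers only $D_0$, by an amount that does not depend on $\theta$.

**Remark 4.2.** By the inverse Wishart mean, the i.i.d. Gaussian design with $P=N$ has expected sensitivity $DK/(K-D-1)$. In the regime of Remark 4.1 it is optimal without a prior, and loses the factor $DK/(D_0K_0)$ with one. The DORM design at $K=D$ has infinite expected sensitivity, because its second stage is a square Gaussian system.

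### 4.2 Quaternion sketch recovery

When $K-D\ll m+n$, the denominators in (3) and (5) are far apart. The next construction shows that (3) still has the correct order, down to a surplus that depends only on $r-r_1$.

Consider an exact prior. Write $q=r-r_1$, $\ell=m'+n$ and $X=\Pi_{\mathcal F^\perp}M\in\mathbb R^{m'\times n}$. A column sketch $X\Omega$ with exactly $q$ columns requires inverting a square real Gaussian matrix, whose inverse has infinite second moment. We instead fold four random combinations of columns into each sketch column. The matrix to be inverted is then quaternionic, and its inverse has finite second moment. The folding requires only a little padding.

Let $\bar m,\bar n$ be $m',n$ rounded up to multiples of four. Pad vectors with zeros, and identify $\mathbb R^{\bar m}=\mathbb H^{\bar m/4}$ and $\mathbb R^{\bar n}=\mathbb H^{\bar n/4}$. Let $(e_0,e_1,e_2,e_3)=(1,\mathrm i,\mathrm j,\mathrm k)$, and set

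$$p=\min\Big\{q,\Big\lfloor\frac{K-D}{2\ell}\Big\rfloor\Big\},\quad s=q+p,\quad K_c=32s^2+1,\quad g^2=\frac P{24m'ns},\quad g_c^2=\frac P{6m'nK_c}.$$

**Algorithm 1: Quaternion sketch recovery (QSR)**

*Measurements.* Draw independent standard Gaussian $\omega_{j\alpha}\in\mathbb R^n$, $\psi_{j\alpha}\in\mathbb R^{m'}$ and $G_k\in\mathbb R^{m'\times n}$. Observe the following, with noise as in (1):

- the coordinates of $\Pi_{\mathcal F}M$, with gain $\sqrt{P/(2F)}$, if $F>0$;
- $y_j=g\sum_{\alpha=0}^3(X\omega_{j\alpha})e_\alpha$ and $y_j'=g\sum_{\alpha=0}^3(X^T\psi_{j\alpha})e_\alpha$, for $j\le s$;
- $g_c\langle G_k,X\rangle$, for $k\le K_c$.

*Recovery.*

1. Let $\mathcal L\subseteq\mathbb R^{m'}$ be the real span of the vectors $y_je_\alpha$, with the padding removed. Define $\mathcal R\subseteq\mathbb R^n$ in the same way from the $y_j'$.
2. Fit $\widehat X\in\mathcal L\otimes\mathcal R$ to the last $K_c$ measurements by linear least squares.
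3. Output $\widehat X$ plus the direct estimate of $\Pi_{\mathcal F}M$.

**Theorem 4.2 (Stable recovery near the DoF).** *Under an exact prior, suppose that $q\le\frac12\min(m',n)$ and $D+300q^2\le K\le N$. QSR uses at most $K$ measurements, has energy at most $P$, and runs in polynomial time. For every $M\in\mathbb R^{m\times n}$ and every $\sigma\ge0$,*

$$\mathbb E\|\widehat M-M\|^2\le\frac{36K_0}{K-D+h}\operatorname{dist}(M,\mathcal M)^2+C_0\frac{\sigma^2}{P}\big(F^2+\Lambda(h)\big),\tag{6}$$

*where $C_0$ is an absolute constant.*

By Theorem 3.1, the noise term in (6) is the minimax risk over all designs and estimators, up to an absolute constant. By Theorem 3.2, the mismatch factor is also optimal up to a constant when $K\le N/4$.

**Remark 4.3.** Take $m=n$, $r_1=0$, $r=o(\sqrt n)$, $P=N$ and $K=D+300r^2$. Gaussian and random orthogonal designs have sensitivity of order $n^2$, so no decoder can give them a worst-case error below order $\sigma^2n^2$. QSR achieves the optimal order $\sigma^2r^2n$.

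## 5 Numerical illustration

Table 1 evaluates the formulas at the dimensions of the massive-MIMO experiment of Anonymous (2026), treating the prior as exact. Here $(m,n,r,r_1)=(500,1000,20,15)$, $D=22{,}400$ and $P=N$. No simulation is involved.

*Table 1: Noise sensitivity, in units of $10^3$.*

| $K/D$ | Lower bound (3) | SOD bound (5) | i.i.d. Gaussian |
|---|---|---|---|
| 1.2 | 16.4 | 25.1 | 134.4 |
| 1.6 | 13.2 | 15.9 | 59.7 |
| 2.0 | 12.4 | 14.0 | 44.8 |

At $K=2D$, SOD improves on the Gaussian design by more than a factor of three, and no design can lower the SOD bound by more than 12%.

## 6 Conclusion

For nonadaptive designs and exact column priors, we determined the optimal small-noise error whenever the surplus $K-D$ is large compared with $m+n$. The same law holds for approximate priors when $\gamma\to0$. Under the hypotheses of Theorem 4.2, we also determined the minimax risk at every noise level up to a constant.

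We have not shown that the sharp constant is attained at a fixed noise level, nor identified it when $K-D=O(m+n)$. For surpluses far below both $m+n$ and $(r-r_1)^2$, even the order remains open.

## A Related Work

**Recovery with a given design.** Eldar et al. (2012) showed that one Gaussian measurement more than the DoF identifies a fixed low-rank matrix. Candès & Plan (2011) obtained order-optimal error bounds under restricted isometry, using a sufficiently large multiple of the DoF. Eftekhari et al. (2018) incorporated approximate priors through weighted nuclear norms. Romanov & Gavish (2018), Erba et al. (2024) and Xu et al. (2025) study sharp thresholds and errors for Gaussian and related ensembles. These works do not optimize over designs. The quantity $S$ is the constrained Cramér–Rao bound studied by Tang & Nehorai (2011), and Breiding & Vannieuwenhoven (2022) analyze the associated condition number.

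**Bounds over all designs.** For sparse vectors, Candès & Davenport (2013) bound the risk of every design up to constants, and Wu & Verdú (2012) study noise sensitivity for optimal encoders. Sun & Xu (2026) determine optimal condition numbers for positive semidefinite sensing, with no restriction on the number of measurements. Haikin et al. (2021) discuss the related conjecture that the MANOVA spectrum is optimal for random subsets of a frame.

The closest proof idea is due to Mourtada (2022). He used leverage scores and Jensen's inequality to show that Gaussian covariates are nearly the most favorable in least squares. The first step of Appendix B.4 adapts this idea to tangent spaces. Lemma 3.1 requires the further argument described in Remark 3.1.

**Sketching.** Clarkson & Woodruff (2009) proved a space lower bound of order $r(m+n)/\varepsilon$ for one-pass rank-$r$ approximation with relative error $1+\varepsilon$. A bound with an unspecified constant does not describe the error near the DoF. The three-sketch architecture of QSR appears in Tropp et al. (2019) and the works cited there, and its range analysis follows Halko et al. (2011). Liu et al. (2022) use quaternion Gaussian sketches for quaternion-valued data. Our step is to fold sketches of a real matrix so that they gain the same conditioning, in the spirit of the space–time code of Alamouti (1998).

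## B Proofs of Main Results

### B.1 Proof of Proposition 2.1

(i) We use the van Trees argument (Gill & Levit, 1995). Fix $M_0\in\mathcal M$ and $\lambda>0$. Draw $M$ from a density $\pi=\chi^2$ on $\mathcal M$, where $\chi$ is smooth and compactly supported near $M_0$.

For fixed $\mathcal A$, let $G=\mathcal A_{T_M}^*\mathcal A_{T_M}$ and $B(M)=(G+\lambda I)^{-1}\Pi_{T_M}$. Let $f(M,y)$ be the joint density, and let $\widehat M$ be the posterior mean, which is bounded. Apply the divergence theorem on $\mathcal M$ to the tangent field $fB(\widehat M-M)$, and integrate over $y$. This gives

$$\mathbb E\big\langle\widehat M-M,\ \sigma^{-1}B\mathcal A^*\xi+\zeta(M)\big\rangle=\mathbb E\operatorname{tr}B,$$

where $\zeta=B\nabla\log\pi+\operatorname{div}B$ is square integrable and does not depend on $\sigma$. Since $BGB\preceq B$, Cauchy–Schwarz yields

$$\sigma^{-2}\,\mathbb E\|\widehat M-M\|^2\ge\frac{(\mathbb E\operatorname{tr}B)^2}{\mathbb E\operatorname{tr}B+\sigma^2\mathbb E\|\zeta\|^2}.$$

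The minimax risk divided by $\sigma^2$ does not depend on $\sigma$, because $\mathcal M$ is scale invariant. Letting $\sigma\to0$ and applying Fatou's lemma over $\mathcal A$ shows that it is at least $\mathbb E_{\mathcal A}\mathbb E_\pi\operatorname{tr}B$. Now shrink the support of $\pi$ to $M_0$, using $0\le\operatorname{tr}B\le D/\lambda$. Then let $\lambda\downarrow0$ and use monotone convergence.

(ii) By (2), a minimizer exists and satisfies $\|\widehat M-M\|\le2\sigma\|\xi\|/c$. For fixed $\xi$ and small $\sigma$, it lies in $\mathcal M$ and satisfies the normal equations there. Every limit point $t$ of $(\widehat M-M)/\sigma$ thus lies in $T_M$ and solves $Gt=\Pi_{T_M}\mathcal A^*\xi$. Condition (2) also makes $G$ invertible. Dominated convergence gives the limit $\mathbb E\|t\|^2=\operatorname{tr}G^{-1}$. ∎

### B.2 Proof of Lemma 3.1

Write $T=\mathcal T(\mathcal U_0,\mathcal V_0)$. The function $\det(\mathcal H_T^*\mathcal H_T)$ is real analytic on a connected product of Grassmannians. It therefore vanishes everywhere or almost nowhere. In the first case there is nothing to prove, so assume that $\mathcal H_T$ is almost surely injective.

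**Step 1: Removing one row direction and one column direction.** Let $(u_i)$ and $(v_j)$ be independent Haar orthonormal bases, with $\mathcal U_0=\operatorname{span}(u_1,\dots,u_a)$ and $\mathcal V_0=\operatorname{span}(v_1,\dots,v_b)$. The $D_0$ matrices $x_{ij}=u_iv_j^T$ with $i\le a$ or $j\le b$ form an orthonormal basis of $T$. For each such pair, define

$$\mathcal U^i=\operatorname{span}\{u_k:k\le a,\ k\ne i\},\qquad\mathcal V^j=\operatorname{span}\{v_l:l\le b,\ l\ne j\},\qquad T_{ij}=\mathcal T(\mathcal U^i,\mathcal V^j).$$

The space $T_{ij}$ is spanned by some of the basis elements other than $x_{ij}$.

Given $(\mathcal U^i,\mathcal V^j)$, the vectors $u_i$ and $v_j$ are independent and uniform on the unit spheres of the orthogonal complements. Since $\dim T_{ij}^\perp\ge m'n'-D_0=N-D$,

$$\mathbb E\big[x_{ij}\otimes x_{ij}\mid\mathcal U^i,\mathcal V^j\big]=\frac{\Pi_{T_{ij}^\perp}}{\dim T_{ij}^\perp}\preceq\frac I{N-D}.\tag{7}$$

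Let $Q$ and $Q_{ij}$ be the projectors of $\mathbb R^{K_0}$ onto $\mathcal H(T)^\perp$ and $\mathcal H(T_{ij})^\perp$. Put $C=\mathbb EQ_{11}$. The pair $(\mathcal U^1,\mathcal V^1)$ is uniform with dimensions $(a_-,b_-)$, and every pair $(\mathcal U^i,\mathcal V^j)$ contains a pair with this law. Hence

$$\mathbb EQ\preceq\mathbb EQ_{ij}\preceq C\preceq I,\qquad \varepsilon:=\frac{\operatorname{tr}C}{K_0}=\frac{K_0-D_0+h}{K_0}>0.\tag{8}$$

We may assume that $C$ is invertible. Otherwise, use $(1-t)C+tI$ below, which preserves the matrix inequalities in (8), and let $t\downarrow0$.

**Step 2: An upper bound on a weighted trace.** Let $(w_{ij})$ be the basis of $\mathcal H(T)$ dual to $(\mathcal Hx_{ij})$. Then

$$S(\mathcal H,T)=\sum\|w_{ij}\|^2,\qquad I-Q=\sum(\mathcal Hx_{ij})w_{ij}^T,\qquad Q_{ij}w_{ij}=w_{ij}.$$

It follows that

$$Z:=\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big(C^{-1/2}(I-Q)\big)\big]=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum\big\langle w_{ij},\,Q_{ij}C^{-1/2}\mathcal Hx_{ij}\big\rangle\Big].$$

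The projector $Q_{ij}$ depends only on $(\mathcal U^i,\mathcal V^j)$. By (7) and then (8),

$$\mathbb E\|Q_{ij}C^{-1/2}\mathcal Hx_{ij}\|^2\le\frac{\operatorname{tr}\big(\mathcal H^*C^{-1/2}(\mathbb EQ_{ij})C^{-1/2}\mathcal H\big)}{N-D}\le\frac{\|\mathcal H\|^2}{N-D}.$$

Cauchy–Schwarz now gives

$$Z^2\le\mathbb E\big[\mathbf 1_{\mathcal E}S(\mathcal H,T)\big]\cdot\frac{D_0\|\mathcal H\|^2}{N-D}.\tag{9}$$

**Step 3: A lower bound on the same trace.** The matrix $B=\mathbb E[\mathbf 1_{\mathcal E}(I-Q)]$ has trace $(1-\delta)D_0$ and satisfies $B\succeq(1-\delta)I-C$. Since $C^{-1/2}-I\succeq0$,

$$Z=\operatorname{tr}B+\operatorname{tr}\big[(C^{-1/2}-I)B\big]\ge(1-\delta)D_0+\operatorname{tr}\varphi(C),$$

where

$$\varphi(c)=(c^{-1/2}-1)(1-\delta-c)=(1-\delta)c^{-1/2}-c^{1/2}+c-(1-\delta).$$

This function is convex, so $\operatorname{tr}\varphi(C)\ge K_0\varphi(\varepsilon)$. Using $K_0(1-\varepsilon)=D_0-h$ and $1-\sqrt\varepsilon\le1-\varepsilon$, we obtain

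$$\begin{aligned}\sqrt\varepsilon\,Z&\ge(1-\delta)\sqrt\varepsilon\,D_0+(1-\sqrt\varepsilon)(D_0-h-\delta K_0)\\&=D_0-\delta\sqrt\varepsilon\,D_0-(1-\sqrt\varepsilon)(h+\delta K_0)\\&\ge D_0(1-\eta-2\delta).\end{aligned}$$

Substituting this into (9), with $K_0-D_0=K-D$, proves the lemma. ∎

### B.3 Proof of Theorem 3.1

Draw $\mathcal U_0,\mathcal V_0$ as in Lemma 3.1, and put $T=\mathcal T(\mathcal U_0,\mathcal V_0)$. Under either prior there is an $M\in\mathcal M$ with $T_M=\mathcal F\oplus T$. For an exact prior, give $X$ the column and row spaces $\mathcal U_0,\mathcal V_0$, and choose $\Pi_{\mathcal F}M$ to make the rank $r$. For an approximate prior, give $M$ the column and row spaces $\mathcal U_1\oplus\mathcal U_0$ and $\mathcal V_1\oplus\mathcal V_0$.

Fix $\mathcal A$. We may assume that $\mathcal A_{\mathcal F}$ is injective. Let $\mathcal H$ be $\mathcal A_{\mathcal F^\perp}$ followed by projection onto $\mathcal A(\mathcal F)^\perp\cong\mathbb R^{K_0}$. This is the effective operator used by PMR (Anonymous, 2026). Block inversion of the Gram matrix gives

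$$S(\mathcal A,T_M)\ge S(\mathcal A,\mathcal F)+S(\mathcal H,T).\tag{10}$$

We may also assume that $\mathcal H\neq0$, since otherwise the right side is infinite. We have $S(\mathcal A,\mathcal F)\ge F^2/\|\mathcal A_{\mathcal F}\|^2$, with this term absent if $F=0$, and $\|\mathcal A_{\mathcal F}\|^2+\|\mathcal H\|^2\le\|\mathcal A\|^2$. Lemma 3.1 and Cauchy–Schwarz therefore give

$$\mathbb E_M\,S(\mathcal A,T_M)\ge\frac{F^2}{\|\mathcal A_{\mathcal F}\|^2}+\frac{(1-\eta)^2\Lambda(h)}{\|\mathcal H\|^2}\ge\frac{\big(F+(1-\eta)\sqrt{\Lambda(h)}\big)^2}{\|\mathcal A\|^2}.$$

Average over $\mathcal A$ and use $\mathbb E\|\mathcal A\|^{-2}\ge1/P$. The supremum over $M$ is at least the average, which proves (3). The risk bound follows from Proposition 2.1(i). ∎

### B.4 Proof of Theorem 3.2

The measurements are noiseless, so we may replace $\mathcal A$ by a map with $K$ orthonormal rows whose span contains the original rows.

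Use the notation of B.2 and B.3, again assuming injectivity since otherwise the sensitivity is infinite. Now $\mathcal H$ has operator norm at most one, and $\operatorname{rank}Q_{ij}\le K-D+h$. By (7),

$$\mathbb E\|Q_{ij}\mathcal Hx_{ij}\|^2\le\frac{K-D+h}{N-D}.$$

Since $\langle w_{ij},Q_{ij}\mathcal Hx_{ij}\rangle=1$, Cauchy–Schwarz and (10) imply

$$\sup_{M_0\in\mathcal M}\mathbb E\,S(\mathcal A,T_{M_0})\ge\frac{D_0(N-D)}{K-D+h}.\tag{11}$$

Apply the assumed estimator to $M=M_0+W$, where $M_0\in\mathcal M$ and $W$ is standard Gaussian. The data $y=\mathcal AM_0+\mathcal AW$ follow (1) with $\sigma=1$. Let $R=I-\mathcal A^*\mathcal A$. Given $\mathcal A$, the matrix $RW$ is independent of $y$. Since $\operatorname{dist}(M,\mathcal M)\le\|W\|$,

$$\kappa N\ge\mathbb E\|R(\widehat M-M)\|^2=\mathbb E\|R(\widehat M-M_0)\|^2+N-K.$$

Thus $\mathcal A^*y+R\widehat M$ estimates every $M_0\in\mathcal M$ with risk at most $\kappa N-N+2K$. Proposition 2.1(i) and (11) give

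$$\kappa\ge1-\frac{2K}N+\Big(1-\frac DN\Big)\frac{D_0}{K-D+h},$$

which implies (4). ∎

### B.5 Proof of Theorem 4.1

Let $O:\mathcal F^\perp\to\mathbb R^{K_0}$ be the random map with orthonormal rows. Fix $M\in\mathcal M$, let $T_0=T_M\cap\mathcal F^\perp$, and let $T_1$ be the orthogonal complement of $T_0$ in $T_M$.

**Step 1: The directly measured part.** We claim that $\Pi_{\mathcal F}$ maps $T_1$ bijectively onto $\mathcal F$, and that

$$\|\Pi_{\mathcal F^\perp}e\|^2\le\tau\|\Pi_{\mathcal F}e\|^2\qquad(e\in T_1).\tag{12}$$

For an exact prior, $T_1=\mathcal F$ and the claim is immediate.

For an approximate prior, $\Pi_{\mathcal U_1^\perp}$ has smallest singular value at least $\cos\theta$ on $\operatorname{col}(M)^\perp$, and similarly for rows. Taking tensor products, $\Pi_{\mathcal F^\perp}$ has smallest singular value at least $\cos^2\theta$ on $T_M^\perp$. Thus $\|\Pi_{\mathcal F}\Pi_{T_M^\perp}\|_{\rm op}^2\le1-\cos^4\theta$, and so $\|\Pi_{T_M}f\|\ge\cos^2\theta\,\|f\|$ for all $f\in\mathcal F$. The adjoint map $\Pi_{\mathcal F}:T_M\to\mathcal F$ is therefore onto, with nonzero singular values at least $\cos^2\theta$. This proves the claim and shows that $\dim T_0=D_0$.

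**Step 2: The randomly measured part.** Fix an orthonormal basis of $T_0$, and take one of its elements $x$. The squared distance from $Ox$ to the span of the images of the others is the squared norm of a projection of $x$. This projection is onto a uniformly random subspace of dimension $K-D+1$ inside a space of dimension $N-D+1$. The inverse moment of the beta distribution gives

$$\mathbb E\|O_{T_0}^\dagger\|^2=D_0\frac{N-D-1}{K-D-1}.\tag{13}$$

By rotational invariance, $\mathbb E\|O_{T_0}^\dagger Oz\|^2$ is the same for all unit vectors $z\in\mathcal F^\perp$ orthogonal to $T_0$. Its sum over $N-D$ orthonormal such vectors is at most (13). Hence it is at most $D_0/(K-D-1)$.

**Step 3: The sensitivity.** By the Gauss–Markov theorem, $S(\mathcal A,T_M)$ is at most the risk of any linear unbiased estimator of $t\in T_M$ from $\mathcal At+\xi$.

Estimate the $T_1$-component of $t$ from the direct measurements. The error $e\in T_1$ is independent of $O$ and satisfies $\mathbb E\|\Pi_{\mathcal F}e\|^2=F^2/P_1$. Subtract the estimated component from the remaining measurements, and estimate the $T_0$-component by least squares. The interference $\Pi_{\mathcal F^\perp}e$ is orthogonal to $T_0$. By (12) and Step 2,

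$$\mathbb E\,S(\mathcal A,T_M)\le\frac{F^2}{P_1}\Big(1+\tau+\frac{\tau D_0}{K-D-1}\Big)+\frac{\Lambda(-1)}{P_0}\le\frac{F^2+\gamma^2\Lambda(-1)}{P_1}+\frac{\Lambda(-1)}{P_0}.$$

Choosing $P_1$ and $P_0$ proportional to the square roots of the two numerators gives (5).

**Step 4: Condition (2).** Suppose that (2) fails. Then there are $M_k\in\overline{\mathcal M}$ such that $(M_k-M)/\|M_k-M\|$ converges to a unit vector in $\ker\mathcal A=\ker O\subseteq\mathcal F^\perp$. Along a subsequence, $M_k$ tends to $M$, to infinity, or to another point. The limiting unit vector then lies, respectively, in

$$T_0,\qquad\overline{\mathcal M}\cap\mathcal F^\perp,\qquad\text{or}\qquad\mathbb R\cdot\{M'-M:M'\in\overline{\mathcal M},\ \Pi_{\mathcal F}M'=\Pi_{\mathcal F}M\}.$$

We show that these three semialgebraic cones have dimension at most $D_0+1$. This is clear for $T_0$, and for all three under an exact prior.

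Under an approximate prior, take a matrix in the second cone. Its column space lies in $\mathcal U'\cap\mathcal U_1^\perp$, for some $r$-dimensional $\mathcal U'$ whose angles with $\mathcal U_1$ are at most $\theta$. This intersection has dimension $a$. The same argument applies to rows, so the matrix has rank at most $\min(a,b)$. The second cone thus has dimension at most $D_0$.

For $M'$ in the definition of the third cone, no nonzero vector of $\mathcal U_1$ is orthogonal to $\operatorname{col}(M')$, because this holds for $M$ and $\Pi_{\mathcal F}M'=\Pi_{\mathcal F}M$. The same is true for rows. By the argument of Step 1, $\Pi_{\mathcal F}$ is a submersion at $M'$ on the manifold of matrices having the rank of $M'$. These $M'$ therefore form a set of dimension at most $D-F=D_0$.

Finally, $\ker O$ is uniformly random with codimension $K_0>D_0+1$ in $\mathcal F^\perp$. It almost surely meets each of the three cones only at zero, so (2) holds almost surely. ∎

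### B.6 Proof of Theorem 4.2

**Step 1: Resources.** Since $s\le2q$ and $D=F+q\ell-q^2$, the number of measurements is

$$F+s(\bar m+\bar n)+K_c\le D+p\ell+142q^2\le K.$$

The direct block has energy at most $P/2$. Each folded sketch has energy $4g^2m'ns=P/6$, and the last block has energy $P/6$. Recovery uses only orthogonalization and linear least squares, so it takes polynomial time.

**Step 2: The estimated subspaces.** Let $\Delta=\operatorname{dist}(M,\mathcal M)$, which equals the distance from $X$ to the matrices of rank at most $q$. By the singular value decomposition, write $X=\sum_{l\le q}x_lv_l^T+X_{\rm tail}$, where the $v_l$ are orthonormal, $X_{\rm tail}v_l=0$ and $\|X_{\rm tail}\|=\Delta$. The noisy column sketch satisfies

$$\frac{y_j}g=\sum_{l\le q}x_l\Gamma_{lj}+z_j,\qquad\Gamma_{lj}=\sum_\alpha\langle v_l,\omega_{j\alpha}\rangle e_\alpha,\qquad z_j=\sum_\alpha(X_{\rm tail}\omega_{j\alpha})e_\alpha+\frac\sigma g\xi_j.$$

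The matrix $\Gamma\in\mathbb H^{q\times s}$ has independent standard Gaussian real components. The $z_j$ are centered, mutually independent and independent of $\Gamma$, with $\mathbb E\|z_j\|^2=4\Delta^2+\bar m\sigma^2/g^2$.

Let $W=\Gamma^*(\Gamma\Gamma^*)^{-1}$. The real span of the vectors $y_je_\alpha$ contains

$$g^{-1}\sum_jy_jW_{jl}=x_l+\sum_jz_jW_{jl}.$$

The reciprocal of $\sum_j|W_{jl}|^2$ is the squared distance from row $l$ of $\Gamma$ to the left quaternionic span of the other rows. That span has real codimension $4(p+1)$. The squared distance is thus $\chi^2_{4(p+1)}$, whose inverse has mean $1/(4p+2)$.

Right multiplication by a quaternion scales norms by its modulus, and removing the padding does not increase distances. Therefore

$$\mathbb E\|(I-\Pi_{\mathcal L})X\|^2\le\Delta^2+\frac q{4p+2}\Big(4\Delta^2+\frac{\bar m\sigma^2}{g^2}\Big).$$

The same bound, with $\bar n$ in place of $\bar m$, holds for $\mathbb E\|X(I-\Pi_{\mathcal R})\|^2$. The expectation of $\rho^2:=\|X-\Pi_{\mathcal L}X\Pi_{\mathcal R}\|^2$ is at most the sum of the two bounds.

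**Step 3: The final fit.** Condition on $\mathcal L$ and $\mathcal R$, and let $d=\dim(\mathcal L\otimes\mathcal R)\le16s^2$. The fit is a Gaussian regression with $K_c$ samples and independent noise of variance $\rho^2+\sigma^2/g_c^2$. Its conditional error is

$$\mathbb E\|\widehat X-X\|^2=\rho^2+\frac d{K_c-d-1}\Big(\rho^2+\frac{\sigma^2}{g_c^2}\Big)\le2\rho^2+\frac{\sigma^2}{g_c^2}.$$

Put $\beta=q/(p+\frac12)$. Adding the error of the direct block gives

$$\mathbb E\|\widehat M-M\|^2\le4(1+\beta)\Delta^2+\frac{\sigma^2}P\Big[2F^2+m'n\big(12\beta s(\bar m+\bar n)+6K_c\big)\Big].\tag{14}$$

**Step 4: Comparison with the lower bound.** Put $\mu=K_0/(K-D+h)$, so that $\mu\ge1$ and $\Lambda(h)=\mu D_0(N-D)$. The assumption on $q$ gives $D_0\ge3q\ell/4$ and $m'n\le4(N-D)$. Also $h\le\ell$.

If $p=q$, then $\beta\le1$. If $p<q$, then $K-D+h\le3\ell(p+1)$, and so $\mu\ge q/(4(p+1))$. In both cases $\beta\le8\mu$. Finally, $s(\bar m+\bar n)$ and $K_c$ are each at most an absolute constant times $D_0$. Substituting these estimates into (14) proves (6). ∎
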